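\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{\textbf{When Randomized Smoothing Repairs\\ Overfitted NTK Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An NTK neural network trained to interpolate noisy data is inconsistent, and its adversarial risk can diverge. We ask whether randomized smoothing, applied after training, can undo this damage. For data on $[0,1]^d$ with $d\ge2$ and attack radius $r$, the answer depends on where the network is queried. With queries inside the cube, a weighted average attains the minimax adversarial rate $r^{2\min(1,s)}+n^{-2s/(2s+d)}$ for every Sobolev index $s>0$, with no logarithmic loss. A trimmed mean attains it if $s\le1$ or $r\ge n^{-1/(d+2)}$. In contrast, ordinary Gaussian smoothing has the exact rate $r+n^{-1/(d+1)}$, however smooth the target is, because the fitted noise does not average out beyond the support of the data.
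\end{abstract}

\section{Introduction}

\subsection{Background}
The Neural Tangent Kernel (NTK) describes the training of infinitely wide networks \cite{jacot}. Hou, Peng and Yang \cite{hpy} study the robustness of these networks in nonparametric regression. They find the minimax adversarial rate over Sobolev balls and analyze early stopping. They also prove that long training raises the adversarial risk to at least the order $\log(nr^d)$ when $nr^d\to\infty$.

In Section 6.3 of \cite{hpy}, they try to rescue the overfitted network by randomized smoothing \cite{cohen,reka}: the network is evaluated at Gaussian perturbations of the input, and a trimmed mean of the outputs is returned. The experiment succeeds in dimension one and performs poorly in higher dimensions. No theorem is given for either outcome.

This leads to a statistical question. \emph{Can smoothing turn the overfitted network into a minimax optimal estimator?} Smoothing makes a predictor stable, but it need not make it accurate. The fitted noise is of constant size, and it must cancel as efficiently as independent noise would. Its correlations depend on the inverse of a badly conditioned kernel matrix, with no regularization to control them.

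\subsection{Contributions}
\begin{itemize}
\item \textbf{Interior Smoothing Restores Optimality.} We prove that, on the cube, the covariance of the fitted noise is dominated by that of white noise of level $1/n$. A weighted average of the overfitted network is therefore minimax optimal for every $s>0$. This includes $s\le d/2$, which the early stopping theorem of \cite{hpy} excludes.

\item \textbf{Trimmed Smoothing Works in Higher Dimensions.} We prove a locality estimate for the interpolant. It shows that a trimmed mean of interior queries is minimax optimal if $s\le1$ or $r\ge n^{-1/(d+2)}$.

\item \textbf{Gaussian Smoothing Fails at the Boundary.} We give matching bounds for the Gaussian average of the interpolant. Its best adversarial risk has order $r+n^{-1/(d+1)}$, even for the zero target.
\end{itemize}

\subsection{Other Related Works}
\textbf{Adversarial Regression.} Peng and Yang obtain minimax rates over H\"older classes \cite{py25}, and show that interpolating estimators can be forced to miss them \cite{py26}. A smoothed network no longer interpolates, so their lower bound does not apply to it. The preprint \cite{shallow} analyzes randomized smoothing, among other procedures, for shallow networks tuned to the sample size. We start from an unregularized interpolant.

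\textbf{Kernel Interpolation.} Inconsistency in fixed dimension is proved in \cite{rz,buchholz,haas}, and the size of the excess risk is studied in \cite{mallinar,bs}. These works concern the total variance, whereas smoothing depends on the spatial correlations. Consistency is obtained in \cite{haas} by changing the kernel before training.

\textbf{Techniques.} Our covariance bound is a stability estimate for kernel quadrature weights, a topic discussed in \cite{kks}. We use local polynomial reproduction \cite{nww} on cubes adapted to the design, following Krieg and Sonnleitner \cite{ks}. The locality proof uses hole filling \cite{widman}; a related argument gives decay of Lagrange functions at quasi-uniform points in \cite{hnw}. The boundary upper bound adapts Savar\'e's translation method \cite{savare}.

\section{Problem Setup}

\subsection{Adversarial Risk}
Let $\Omega=[0,1]^d$ with $d\ge2$. We observe $Y_i=f^*(X_i)+\xi_i$ for $1\le i\le n$. Write $\mathcal H^s(L)$ for the ball of radius $L$ in $H^s(\Omega)$, and $B(x,r)=\{x'\in\Omega:|x'-x|\le r\}$. For an independent test point $X$, the adversarial risk is
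\[
R_A(\hat f,f^*)=\E\sup_{x'\in B(X,r)}|\hat f(x')-f^*(X)|^2 .
\]
By \cite[Theorem 3.3]{hpy}, for $r\le1$,
\begin{equation}\label{minimax}
\inf_{\hat f}\sup_{f^*\in\mathcal H^s(L)}R_A(\hat f,f^*)\asymp r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}} .
\end{equation}

\subsection{The NTK Estimator}
We use the kernel of \cite{hpy}, for a ReLU network with $D\ge2$ hidden layers. Let $\tilde x=(x,1)$ and let $\theta$ be the angle between $\tilde x$ and $\tilde y$. Then
\[
K(x,y)=1+|\tilde x||\tilde y|\sum_{i=0}^{D}\kappa_1^{(i)}(\cos\theta)\prod_{k=i}^{D-1}\kappa_0\big(\kappa_1^{(k)}(\cos\theta)\big),
\]
where $\kappa_0(\cos\theta)=1-\theta/\pi$, $\kappa_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, and superscripts denote iterates. Put
\[
m=\frac{d+1}2,\qquad \eta=n^{-1/d}.
\]
On every ball of $\R^d$, the reproducing kernel Hilbert space (RKHS) of $K$ is $H^m$ with an equivalent norm; see \cite[Lemma 4.1 and Appendix B.1]{hpy}, which builds on \cite{chen}.

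Let $\mathbf K=(K(X_i,X_j))_{i,j}$. The Lagrange functions are $\ell_j=\sum_i(\mathbf K^{-1})_{ji}K(X_i,\cdot)$. Gradient flow at time $t\in[0,\infty]$ gives
\[
\hat f_t=\sum_j\big[(I-e^{-t\mathbf K/n})Y\big]_j\,\ell_j=\bar f_t+Z_t ,
\]
where $\bar f_t$ is the fit to $(f^*(X_j))_j$ and $Z_t$ is the fit to the noise. The minimum norm interpolant is $\hat f_\infty$.

\subsection{Smoothing Rules}
Let $U$ have a fixed smooth density $\psi$ supported in $[-1,1]^d$. For $0<h\le1/4$ put $x_h=(1-4h)x+2h\mathbf 1$. If $x\in\Omega$, the query $x_h+hU$ lies in $[h,1-h]^d$, within $O(h)$ of $x$.

\begin{definition}[Interior Smoothing]
An interior smoother of degree $k$ is a map $S_hg(x)=\int_\Omega k_h(x,z)g(z)\,dz$ that reproduces polynomials of degree at most $k$. We require $k_h(x,z)=0$ for $|x-z|>Ch$, and $|\partial_x^\beta k_h|\le Ch^{-d-|\beta|}$ for $|\beta|\le d$.
\end{definition}
For example, let $\Pi$ be the reproducing kernel of these polynomials in $L^2(\psi)$. Since $x=x_h+h(4x-2\cdot\mathbf 1)$, we may take
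\[
S_hg(x)=\E_U\big[\Pi(4x-2\cdot\mathbf 1,U)\,g(x_h+hU)\big].
\]

\begin{definition}[Trimmed Smoothing]
For $0\le\alpha<1/2$, let $T_hg(x)=(1-2\alpha)^{-1}\int_\alpha^{1-\alpha}F_x^{-1}(u)\,du$, where $F_x^{-1}$ is the quantile function of $g(x_h+hU)$.
\end{definition}

\begin{definition}[Gaussian Smoothing]
Let $G_hg(x)=\int_{\R^d}\gamma_h(z-x)g(z)\,dz$, where $\gamma_h$ is the density of $\mathcal N(0,h^2I_d)$.
\end{definition}
None of these rules uses the training data. All averages over queries are taken exactly.

\subsection{Technical Assumptions}
\begin{assumption}[Covariates]
The $X_i$ and $X$ are i.i.d., with a density $f_X$ on $\Omega$ that is bounded above and below by positive constants.
\end{assumption}
\begin{assumption}[Noise]
The $\xi_i$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of the covariates.
\end{assumption}
Among our results, only Theorem \ref{trim} uses more than the first two moments of the noise. We take $n$ sufficiently large. Implicit constants may depend on the fixed parameters of the model and of the smoothing rule, but not on $n,r,h,t$.

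\subsection{Goal of the Paper}
We ask whether the rate \eqref{minimax} can be recovered from an overfitted network by (1) interior smoothing, (2) trimmed smoothing, or (3) Gaussian smoothing. Sections 3, 4 and 5 treat these rules in turn.

\section{Interior Smoothing Restores Adversarial Optimality}

We first bound the noise seen by a linear functional supported on the cube.

\begin{theorem}[White Noise Bound]\label{white}
For every $\varphi\in L^2(\Omega)$ and $t\in[0,\infty]$,
\[
\E\Big(\int_\Omega\varphi Z_t\Big)^2\le\sigma^2\,\E\sum_{j=1}^n\Big(\int_\Omega\varphi\,\ell_j\Big)^2\lesssim\frac{\|\varphi\|_2^2}{n}.
\]
\end{theorem}
An energy estimate controls the squared weights after multiplication by nearest neighbor distances. We remove these distances by leaving out one observation and applying a Hardy inequality. The noiseless part of the network is handled separately.

\begin{proposition}\label{signal}
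If $s>0$ and $n^{1+1/d}\le t\le\infty$, then
\[
\sup_{f^*\in\mathcal H^s(L)}\E\|\bar f_t-f^*\|_{L^2(\Omega)}^2\lesssim n^{-2\min(s,m)/d}(\log n)^{d+1}.
\]
\end{proposition}

\begin{theorem}[Optimality after Overfitting]\label{linear}
Let $s>0$, $0\le r\le1/4$ and $h=\max(r,n^{-1/(2s+d)})$. Let $S_h$ be an interior smoother of degree $k\ge s$. For all $n^{1+1/d}\le t\le\infty$,
\[
\sup_{f^*\in\mathcal H^s(L)}R_A(S_h\hat f_t,f^*)\lesssim r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}} .
\]
\end{theorem}
These training times include the whole range $t>n^{1+6/d}$ in which \cite{hpy} proves divergence. The proofs are in Appendix B.

\section{Trimmed Smoothing Works in Higher Dimensions}

Trimming selects queries according to the noise, so Theorem \ref{white} does not apply. We need a bound that holds for all weight functions simultaneously.

\begin{proposition}[Locality]\label{local}
Fix $\gamma<1/d$ and let $n^{-\gamma}\le h\le1/4$. There are $p=p(d,\gamma)>1$ and a function $W\ge0$, depending on $h$ and the design, such that $\E W(z)^p\lesssim1$ for all $z\in[h,1-h]^d$, and
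\[
\sum_j\Big(\int\omega|\ell_j|\Big)^2\lesssim\frac1n\int\omega^2W
\]
for every $\omega\ge0$ supported in a subset of $[h,1-h]^d$ of diameter $O(h)$.
\end{proposition}

\begin{theorem}[Trimmed Smoothing]\label{trim}
Fix $0\le\alpha<1/2$ and $s>0$, and put $s_1=\min(1,s)$. Let $0\le r\le1/4$ and $h=\max(r,n^{-1/(2s_1+d)})$. For all $n^{1+1/d}\le t\le\infty$,
\[
\sup_{f^*\in\mathcal H^s(L)}R_A(T_h\hat f_t,f^*)\lesssim r^{2s_1}+n^{-\frac{2s_1}{2s_1+d}} .
\]
This matches \eqref{minimax} if $s\le1$ or $r\ge n^{-1/(d+2)}$.
\end{theorem}
The proofs are in Appendix C.

\section{Gaussian Smoothing Fails at the Boundary}

Gaussian queries can leave the cube, and this changes the rate.

\begin{theorem}[Exact Rate of Gaussian Smoothing]\label{gauss}
There is $h_0>0$ with the following properties.
\begin{enumerate}
\item[(a)] For every $f^*\in L^2(\Omega)$, $0<h\le h_0$ and $0\le r\le1$,
\[
R_A(G_h\hat f_\infty,f^*)\gtrsim r+h+\frac1{1+nh^d}.
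\]
\item[(b)] If $s\ge m$ and $\max(r,\eta)\le h\le h_0$, then
\[
\sup_{f^*\in\mathcal H^s(L)}R_A(G_h\hat f_\infty,f^*)\lesssim h+\frac1{nh^d}.
\]
\end{enumerate}
Consequently, for $s\ge m$ and $r\le h_0$,
\[
\inf_{0<h\le h_0}\ \sup_{f^*\in\mathcal H^s(L)}R_A(G_h\hat f_\infty,f^*)\asymp r+n^{-\frac1{d+1}} .
\]
\end{theorem}
The proof, in Appendix D, shows that the variance has constant average size in a boundary layer of width of order $h$. This remains true however many observations fall within one bandwidth. An adversary can move a fraction of order $r$ of the test points into that layer.

\begin{remark}
For $s\ge m$, the minimax rate is at most $r^2+n^{-1/2}$ in every dimension, whereas $n^{-1/(d+1)}$ deteriorates with $d$. This is consistent with the experiments of \cite{hpy}. Those experiments combine Gaussian queries with trimming, and our lower bound covers only the untrimmed average.
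\end{remark}

\section{Conclusion and Future Directions}
Smoothing can remove the damage caused by overfitting an NTK network, up to a constant factor in the minimax risk. Gaussian averaging does not achieve this, because it also queries the network outside the support of the data. We leave open a lower bound for trimmed Gaussian queries, the number of Monte Carlo queries needed, and the case of finite width.

\appendix
\section{Auxiliary Results}

\subsection{Extension of the Kernel}
We regard $(-2,3)^d$ as a subset of the torus $\T=\R^d/(8\mathbb Z)^d$. We write $(a,v)$ for the action of a distribution on a function, and $\tau_*a$ for its image under a map $\tau$.

\begin{lemma}\label{ext}
There is a positive definite kernel $\tilde K$ on $\T$, equal to $K$ on $[-1,2]^d\times[-1,2]^d$, whose RKHS is $H^m(\T)$ with an equivalent norm $\|\cdot\|$. Let $\langle\cdot,\cdot\rangle$ be its inner product and $\|a\|_*^2=(a,\tilde Ka)$ the squared dual norm.
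\begin{enumerate}
\item[(i)] If the supports of $v_1,v_2$ are at distance at least $b$, then $|\langle v_1,v_2\rangle|\lesssim b^{-d-1/2}\|v_1\|_{L^1}\|v_2\|$.
\item[(ii)] Let $\tau=\mathrm{id}+bJ$, with $b$ small and $J$ in a bounded set of smooth vector fields. Then $\|\tau_*a\|_*\le(1+Cb)\|a\|_*$ and $\|\tau_*a-a\|_*\lesssim b\|a\|_{H^{1-m}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $1-\kappa_1(\cos\theta)=\int_0^\theta(1-u/\pi)\sin u\,du=\theta^2g(\theta)$, with $g$ analytic and positive on $[0,\pi]$. Hence
\[
\arccos\kappa_1(\cos\theta)=2\arcsin\big(\theta\sqrt{g(\theta)/2}\big)
\]
is analytic there. It follows that $K=1+|\tilde x||\tilde y|F(\theta)$ with $F$ analytic. Thus $K$ is smooth off the diagonal. Near the diagonal it equals $a_0(x,y)+a_1(x,y)\theta(x,y)$, where $a_0,a_1$ are smooth and $\theta$ is a Riemannian distance. Such a kernel defines a classical pseudodifferential operator of order $-d-1=-2m$ \cite{taylor}.

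Take $\chi\in C_c^\infty((-2,3)^d)$ equal to one on $[-1,2]^d$, and set
\[
\tilde K=\chi K\chi+(1-\chi)(1-\Delta)^{-m}(1-\chi).
\]
By Section 2.2,
\[
(a,\tilde Ka)\asymp\|\chi a\|_{H^{-m}}^2+\|(1-\chi)a\|_{H^{-m}}^2\asymp\|a\|_{H^{-m}}^2.
\]
This identifies the RKHS and shows that $\tilde K$ is elliptic and invertible. On a compact manifold, the inverse of such an operator is pseudodifferential of order $2m$. Its kernel is therefore $O(|x-y|^{-d-2m})$ off the diagonal \cite{shubin,taylor}.

Sobolev embedding gives
\begin{equation}\label{holder}
|v(x)-v(y)|\lesssim|x-y|^{1/2}\|v\|.
\end{equation}
In (i), we thus have $|v_2(y)|\lesssim|x-y|^{1/2}\|v_2\|$ for $x$ in the support of $v_1$. Integrating against the kernel of $\tilde K^{-1}$ proves the claim.

For (ii), differentiate $\|\tau_*a\|_*^2$ in $b$. If $J_b$ is the velocity field, the derivative is the quadratic form of $[J_b\cdot\nabla,\tilde K]-\tilde K\operatorname{div}J_b$ at $\tau_*a$. This operator has order $-2m$, so Gronwall's inequality gives the first bound. The second is dual to $\|v\circ\tau-v\|_{H^{m-1}}\lesssim b\|v\|_{H^m}$.
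\end{proof}

Replacing $K$ by $\tilde K$ does not change $\ell_j$ or $\hat f_t$ on $\Omega$. We make this replacement whenever we use the norm $\|\cdot\|$.

\subsection{Local Inequalities}
Let $|v|_O$ be the $H^m$ seminorm on a set $O$:
\[
|v|_O^2=\int_O|\nabla^mv|^2\quad(d\text{ odd}),\qquad
|v|_O^2=\iint_{O\times O}\frac{|\nabla^{d/2}v(x)-\nabla^{d/2}v(y)|^2}{|x-y|^{d+1}}\,dx\,dy\quad(d\text{ even}).
\]
Its square is superadditive over disjoint sets. On a cube $Q$ of side $b$, the Bramble--Hilbert lemma \cite{ds} and Sobolev embedding give a polynomial $\pi$ of degree at most $d$ with
\begin{equation}\label{bh}
\sup_Q|v-\pi|^2\lesssim b\,|v|_Q^2.
\end{equation}
Call $Q$ \emph{full} if each of its $M^d$ congruent open subcubes contains a design point, and choose one point in each. Fix $M=M(d)\ge2$ large enough. Markov's polynomial inequality then bounds $\sup_Q|\pi|$ by twice the maximum of $|\pi|$ at the chosen points, for every $\pi$ of degree at most $d$. On a full cube we obtain
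\begin{equation}\label{zeros}
\int_Qv^2\lesssim b^{d+1}|v|_Q^2+b^d\sum_{X_j\in Q}v(X_j)^2 .
\end{equation}

The next bound is a version of the eigenvalue lower bound in \cite[Lemma 5.2]{hpy} with a separate distance for each point.

\begin{lemma}\label{diag}
For distinct $x_j\in\Omega$ and $q_j=\min_{i\ne j}|x_i-x_j|$, we have $\sum_ja_j^2q_j\lesssim\|\sum_ja_j\delta_{x_j}\|_*^2$.
\end{lemma}
\begin{proof}
Let $a=\sum_ja_j\delta_{x_j}$. Since $\int_0^1b^d|\hat\psi(b\zeta)|^2db\lesssim(1+|\zeta|)^{-2m}$, Parseval's identity gives
\[
\|a\|_*^2\gtrsim\int_0^1b^{-d}\|\psi(\cdot/b)*a\|_2^2\,db.
\]
If $b<q_j/(2\sqrt d)$, the bump at $x_j$ is disjoint from all the others. It then contributes $a_j^2\|\psi\|_2^2$ to the integrand.
\end{proof}

\begin{lemma}[Hardy Inequality]\label{hardy}
Let $v$ vanish on a nonempty finite subset of $\Omega$, and let $\rho$ be the distance to that set. Partition $\Omega$ into cubes of side $b$, and let $Q^*$ be the union of a cube $Q$ and its neighbors. Then
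\[
\int_Q\frac{v^2}{\rho^2}\lesssim b^{d-1}|v|_{Q^*}^2+b^{-2}\int_{Q^*}v^2 .
\]
\end{lemma}
\begin{proof}
Rescale to $b=1$ and extend $v|_{Q^*}$ boundedly to $H^m(\R^d)$. Then $\|\nabla v\|_{L^{2d}}^2$ is bounded by a multiple of the right side. The region $\rho\ge1$ is immediate. If $\rho(y)<1$, the nearest point of the set lies in $Q^*$. As in \cite[Appendix A]{hpy}, Morrey's inequality gives
\[
|v(y)|\lesssim\rho(y)\big[\mathcal M(|\nabla v|^{3d/2})(y)\big]^{2/(3d)},
\]
where $\mathcal M$ is the maximal operator. Now use its boundedness on $L^{4/3}$ and the inclusion $L^{2d}(Q)\subset L^2(Q)$.
\end{proof}

For the random design, $\mathbb P(q_j<b\mid X_j)\lesssim nb^d$. Since $d\ge2$,
\begin{equation}\label{qmom}
\E[q_j^{-3/2}\mid X_j]\lesssim\eta^{-3/2}.
\end{equation}
Finally, Sobolev embedding on cubes of side comparable to $h$ gives, for $r\le h$,
\begin{equation}\label{sup}
\int_\Omega\sup_{B(x,r)}|F|^2\,dx\lesssim\sum_{|\beta|\le d}h^{2|\beta|}\|\partial^\beta F\|_{L^2(\Omega)}^2 .
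\end{equation}

\subsection{Leaving Out One Point}
For $\nu\in H^{-m}(\T)$, let $w=w[\nu]=\sum_jw_j\delta_{X_j}$ be its $\|\cdot\|_*$-projection onto the span of the $\delta_{X_j}$. Then $w_j=(\nu,\ell_j)$. Write $|w|^2=\sum_jw_j^2$.

Let $w'$ be the projection that uses only $X_1,\dots,X_{n-1}$, and let $\rho$ be the distance to these points. The function $u=\tilde K(\nu-w')$ vanishes at them, and $\|u\|=\|\nu-w'\|_*$. Gram--Schmidt gives $w_n=u(X_n)/P(X_n)$, where $P(y)$ is the squared distance from $\delta_y$ to the span of the first $n-1$ masses. By \eqref{holder} and Lemma \ref{diag}, $P\asymp\rho$ on $\Omega$. Exchangeability now gives, for every deterministic $O\subset\Omega$,
\begin{equation}\label{loo}
\E\sum_{X_j\in O}w_j^2\asymp n\,\E\int_O\frac{u^2}{\rho^2},\qquad
\E\sum_jw_j^2q_j\asymp n\,\E\int_\Omega\frac{u^2}{\rho}.
\end{equation}

\section{Proof of Section 3}
We prove a stronger form of Theorem \ref{white}, which we also need in Appendix D.

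\begin{lemma}\label{weights}
Let $\nu\in H^{-m}(\T)$ and $\Phi\in L^2(\Omega)$ be deterministic, with $\Phi$ extended by zero. Put $\mathcal B=\|\nu-\Phi\|_*^2+\eta^{d+1}\|\Phi\|_2^2$. Then $w=w[\nu]$ satisfies
\[
\E\|\nu-w\|_*^2\lesssim\mathcal B,\qquad \E|w|^2\lesssim\mathcal B/\eta .
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: Comparison weights.} Suppose $\Omega$ is full. Starting from $\Omega$, split a dyadic cube whenever all its children are full. This ends with a partition into full cubes. Let $b(z)$ be the side of the cube containing $z$. By Hahn--Banach, on each cube $Q$ there are weights $w_j^0$ at the chosen points such that
\[
\sum_{X_j\in Q}|w_j^0|\le2\int_Q|\Phi|,\qquad
\sum_{X_j\in Q}w_j^0\pi(X_j)=\int_Q\Phi\pi\quad(\deg\pi\le d).
\]
Also $q_j\lesssim b(X_j)$. Applying \eqref{bh} on each cube and then Cauchy--Schwarz gives
\[
\|\Phi-w^0\|_*^2+\sum_j(w_j^0)^2q_j\lesssim\int_\Omega\Phi(z)^2b(z)^{d+1}dz .
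\]
If $\Omega$ is not full, this holds with $w^0=0$ and $b(z)=1$.

The event $b(z)=2^{-i}$ forces one of a bounded number of fixed cubes, of side comparable to $2^{-i}$, to be empty. Its probability is at most $C\exp(-cn2^{-id})$. Hence $\E b(z)^{d+1}\lesssim\eta^{d+1}$. Since $\|\nu-w\|_*\le\|\nu-w^0\|_*$, the first claim follows. Lemma \ref{diag}, applied to $w-w^0$, also gives $\E\sum_jw_j^2q_j\lesssim\mathcal B$.

\textbf{Step 2: Removing the distances.} Take $u,\rho$ as in \eqref{loo}, and a grid of side $b\asymp\eta$. On a cube where $\rho\ge b$ throughout, $u^2/\rho^2\le u^2/(b\rho)$. For every other cube, $\rho\lesssim b$ on $Q^*$, and we apply Lemma \ref{hardy}. Summing gives
\[
\int_\Omega\frac{u^2}{\rho^2}\lesssim\eta^{d-1}\|u\|^2+\frac1\eta\int_\Omega\frac{u^2}\rho .
\]
Step 1 for $n-1$ points gives $\E\|u\|^2\lesssim\mathcal B$. Multiply the last display by $n$, take expectations, and use both parts of \eqref{loo}.
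\end{proof}

\begin{proof}[Proof of Theorem \ref{white}]
The first inequality holds because $I-e^{-t\mathbf K/n}$ is a contraction. For the second, take $\nu=\Phi=\varphi$ in Lemma \ref{weights}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{signal}]
We may assume $s\le m$. Extend $f^*$ to $\T$ and truncate its Fourier series at frequency $1/\eta$. This gives $f^*=g+e$ with $\|g\|\lesssim\eta^{s-m}$ and $\|e\|_2\lesssim\eta^s$. Let $g_t,e_t$ be the gradient flow fits to $g,e$. The spectral theorem gives
\[
\|g-g_t\|\le\|g\|,\qquad \sum_j(g-g_t)(X_j)^2\le\frac nt\|g\|^2\le\eta\|g\|^2 .
\]
With $\mathbf e=(e(X_j))_j$, the spectral theorem and Lemma \ref{diag} give
\[
\sum_je_t(X_j)^2\le|\mathbf e|^2,\qquad
\|e_t\|^2\le\mathbf e^\top\mathbf K^{-1}\mathbf e\lesssim\sum_j\frac{e(X_j)^2}{q_j}.
\]
Take a grid of side $b\asymp\eta\log n$. On the event that all its cubes are full, apply \eqref{zeros} to $g-g_t$ and $e_t$. By \eqref{qmom}, this event contributes $O(\eta^{2s}(\log n)^{d+1})$.

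The complement has probability at most $Cne^{-c\log^dn}$, even conditionally on any one $X_j$. The bounds on $\|g-g_t\|$ and $\|e_t\|$, conditional H\"older's inequality and \eqref{qmom} make its contribution smaller than every power of $1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
Write $S_h\hat f_t=S_hf^*+S_h(\bar f_t-f^*)+S_hZ_t$. By \eqref{sup} and Theorem \ref{white}, the last term contributes $O(1/(nh^d))$ to the risk. By \eqref{sup} and Proposition \ref{signal}, the middle term contributes $O(n^{-2s/(2s+d)})$.

Polynomial reproduction and the Bramble--Hilbert lemma give $\|S_hf^*-f^*\|_2\lesssim h^s$. With $s_1=\min(1,s)$, the usual translation estimate gives
\begin{equation}\label{modulus}
h^{-d}\int_\Omega\int_{B(x,Ch)}|f^*(z)-f^*(x)|^2\,dz\,dx\lesssim h^{2s_1}.
\end{equation}
Since $\nabla S_h$ annihilates constants, it follows that $\int_\Omega\sup_{B(x,r)}|\nabla S_hf^*|^2dx\lesssim h^{2s_1-2}$. Hence
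\[
R_A(S_hf^*,f^*)\lesssim h^{2s}+r^2h^{2s_1-2}\le h^{2s}+r^{2s_1}.
\]
Substituting the value of $h$ finishes the proof.
\end{proof}

\section{Proof of Section 4}

\subsection{Proof of Proposition \ref{local}}
Define
\[
a_j(z)=\Big(1+\frac{\min(|X_j-z|,h)}\eta\Big)^{d+1/4},\qquad W(z)=\sum_ja_j(z)\ell_j(z)^2 .
\]
The integral of $1/a_j$ over a set of diameter $O(h)$ is $O(1/n)$. Cauchy--Schwarz therefore gives the inequality for $\omega$. It remains to bound the moment of $W(z)$.

Fix $z\in[h,1-h]^d$, and take $u,\rho$ as in \eqref{loo} with $\nu=\delta_z$. In Steps 1 and 2, fullness refers to the first $n-1$ points. Put
\[
D_R=z+[-R,R]^d,\qquad \Lambda_R=\eta+\sup_{\Omega\cap D_R}\rho,\qquad \mathcal E(R)=|u|^2_{\T\setminus D_R}.
\]
We have $\|u\|^2=P(z)\lesssim\Lambda_R$. Every cube in $\Omega\cap D_R$ of side at least $2M\Lambda_R$ is full. A union bound over an $\eta$-net gives, for every fixed $k$ and $R\ge\eta$,
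\begin{equation}\label{holes}
\E\Lambda_R^k\lesssim\big(\eta\log(2R/\eta)\big)^k .
\end{equation}

\textbf{Step 1: Energy decay.} We claim that, for $R\le h$,
\begin{equation}\label{decay}
\mathcal E(R)\lesssim\Lambda_R(\Lambda_R/R)^{d+3/4}.
\end{equation}
Write $\Lambda=\Lambda_R$. We may assume that $R/\Lambda$ is large. Set $b=R(\Lambda/R)^{1/(8d+4)}$, so that $2M\Lambda\le b\le R/28$. Let $\chi_a$ be a smooth cutoff equal to one on $D_a$ and supported in $D_{a+b}$, with derivatives of order $k$ bounded by $C_kb^{-k}$. For $R/2\le a\le R-7b$, write
\[
u=v_0+v_1+v_2,\qquad v_0=\chi_{a+2b}u,\qquad v_2=(1-\chi_{a+4b})u .
\]
The function $v_2$ vanishes at $z$ and at the first $n-1$ points. Thus $\langle u,v_2\rangle=(\delta_z-w',v_2)=0$. Lemma \ref{ext}(i), applied to $v_0$ and $v_2$, yields
\[
\|v_2\|\lesssim\|v_1\|+b^{-d-1/2}\|u\|_{L^1(D_R)}.
\]
Cover the support of $v_1$ by grid cubes $Q$ of side $b$. Their triples $3Q$ are full, have bounded overlap, and lie in $D_{a+7b}\setminus D_a$ up to null sets. The product rule at scale $b$ and \eqref{zeros} give
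\[
\|v_1\|^2\lesssim\sum_Q\Big(|u|_{3Q}^2+b^{-d-1}\int_{3Q}u^2\Big)\lesssim\mathcal E(a)-\mathcal E(a+7b).
\]
For even $d$, pairs at distance greater than $b$ contribute $O(b^{-1}\|\nabla^{d/2}v_1\|_2^2)$ to the squared seminorm, which the same sum controls.

Since $\mathcal E(a+7b)\lesssim\|v_2\|^2$, rearranging gives a constant $\lambda<1$ with
\[
\mathcal E(a+7b)\le\lambda\,\mathcal E(a)+Cb^{-2d-1}\|u\|_{L^1(D_R)}^2 .
\]
Tiling $D_R$ by full cubes of side comparable to $\Lambda$ shows that $\|u\|_{L^1(D_R)}^2\lesssim R^d\Lambda^{d+1}\|u\|^2$. Iteration gives
\[
\mathcal E(R)\lesssim\big[\lambda^{cR/b}+(R/b)^{2d+1}(\Lambda/R)^{d+1}\big]\|u\|^2,
\]
which proves \eqref{decay}.

\textbf{Step 2: First moments.} For $R=2^i\eta\le1$, let $O_R=\Omega\cap(D_{2R}\setminus D_R)$ if $i\ge1$, and let $O_\eta=\Omega\cap D_{2\eta}$. These sets partition $\Omega$. With $\Lambda=\Lambda_{4R}$, we claim
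\begin{equation}\label{shell}
\int_{O_R}\frac{u^2}{\rho^2}\lesssim\Lambda^d\Big(\frac{\Lambda}{\min(R,h)}\Big)^{d+3/4}.
\end{equation}
Suppose $\Lambda\le cR$ for a small constant $c$. Take a grid of side between $2M\Lambda$ and $4M\Lambda$. The cubes that meet $O_R$, and their neighbors, are full and avoid $D_{R/2}$. By Lemma \ref{hardy} and \eqref{zeros}, the integral is $O(\Lambda^{d-1}\mathcal E(R/2))$. Now use \eqref{decay} and the monotonicity of $\mathcal E$.

If $\Lambda>cR$, a bounded number of grid cubes of side comparable to $\Lambda$ cover $O_R$. On these cubes and their neighbors, $|u|\lesssim\Lambda$ by \eqref{holder}. Lemma \ref{hardy} bounds the integral by $C\Lambda^d$. This proves \eqref{shell}.

Let $\Sigma_R=\sum_{X_j\in O_R}\ell_j(z)^2$ and $H_R=\min(R,h)/\eta$. Since $h\ge n^{-\gamma}$, we have $R/\eta\le H_R^{C}$ with $C=C(d,\gamma)$. Combining \eqref{loo}, \eqref{holes} and \eqref{shell} gives
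\[
\E\Sigma_R\lesssim H_R^{-d-1/2}.
\]

\textbf{Step 3: A higher moment.} Lemma \ref{diag} gives $\|\ell_j\|^2=(\mathbf K^{-1})_{jj}\lesssim1/q_j$. By \eqref{holder}, $\ell_j(z)^2\lesssim1+\rho(z)/q_j$. If $N_R$ is the number of design points in $O_R$, then
\[
\Sigma_R\lesssim N_R\Big(1+\frac{\rho(z)}\eta\Big)\Big(1+\max_{X_j\in O_R}\frac\eta{q_j}\Big).
\]
In every fixed $L^k$, the first factor has norm $O((R/\eta)^d)$ and the second has norm $O(1)$. By \eqref{qmom}, the third has moment of order $3/2$ at most $C(R/\eta)^d$. H\"older's inequality gives $\|\Sigma_R\|_{L^{4/3}}\lesssim H_R^{C}$.

Interpolating with Step 2 gives $\|\Sigma_R\|_{L^p}\lesssim H_R^{-d-3/8}$ for some $p>1$. Therefore
\[
\|W(z)\|_{L^p}\lesssim\sum_RH_R^{-1/8}\lesssim1+(h/\eta)^{-1/8}\log n\lesssim1 .
\]
This proves the proposition.\qed

\subsection{Proof of Theorem \ref{trim}}
Write $\mathcal T_\varphi(g)$ for the trimmed mean of $g$ under a probability density $\varphi$.

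\begin{lemma}\label{lip}
Let $g,g'$ be bounded and let $\varepsilon=\|\varphi-\varphi'\|_1$. Then
\begin{align*}
|\mathcal T_\varphi(g)-\mathcal T_\varphi(g')|&\lesssim\int\varphi|g-g'|,\\
|(\mathcal T_\varphi-\mathcal T_{\varphi'})(g)-(\mathcal T_\varphi-\mathcal T_{\varphi'})(g')|
&\lesssim\sup\Big\{\int\omega|g-g'|:\ 0\le\omega\le\varphi+\varphi',\ \int\omega\le5\varepsilon\Big\}.
\end{align*}
\end{lemma}
\begin{proof}
Add an independent uniform variable on $[-a,a]$ to each output. This changes every trimmed mean by at most $a$, and we let $a\to0$ at the end. All output distributions are now continuous.

For a random variable $V$, the integral of its top $\alpha$ quantiles is the maximum of $\E[V\vartheta]$ over $0\le\vartheta\le1$ with $\E\vartheta=\alpha$. For a continuous distribution the maximizer is unique, and so it is the derivative of this convex functional. The same holds for the bottom quantiles. Thus the derivative of $\mathcal T_\varphi$ along the segment from $g'$ to $g$ is
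\[
(1-2\alpha)^{-1}\int(g-g')\vartheta\varphi,
\]
where $\vartheta(z)$ is now the probability that the output at $z$ is retained.

At each point of the segment, the distribution functions under $\varphi$ and $\varphi'$ differ by at most $\varepsilon$. The two retention decisions can differ only if the $\varphi$-rank of the output is within $\varepsilon$ of $\alpha$ or $1-\alpha$. This has $\varphi$-probability at most $4\varepsilon$. Hence $\|\vartheta\varphi-\vartheta'\varphi'\|_1\le5\varepsilon$. Integrating along the segment proves both bounds.
\end{proof}

Fix $x\in\Omega$ and condition on the design. The queries for all $x'\in B(x,r)$ lie in a set $O\subset[h,1-h]^d\cap B(x,Ch)$. Put
\[
\overline W=\Big(h^{-d}\int_OW^p\Big)^{1/p},\qquad\text{so that}\qquad \E\overline W\lesssim1.
\]
Suppose $0\le\omega\lesssim h^{-d}\mathbf 1_O$ and $\int\omega\lesssim\varepsilon$. Proposition \ref{local} and H\"older's inequality give
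\[
\sum_j\Big(\int\omega|\ell_j|\Big)^2\lesssim\frac{\overline W}{nh^d}\,\varepsilon^{1-1/p}.
\]
The query densities at $x'$ and $x''$ differ in $L^1$ by $O(|x'-x''|/h)$. Recall also that $I-e^{-t\mathbf K/n}$ is a contraction. By Lemma \ref{lip}, the quantities $T_hZ_t(x)$ and $T_hZ_t(x')-T_hZ_t(x'')$ are Lipschitz functions of $\xi$, with squared constants bounded by multiples of
\[
\frac{\overline W}{nh^d}\qquad\text{and}\qquad\frac{\overline W}{nh^d}\Big(\frac{|x'-x''|}h\Big)^{1-1/p}.
\]
Both are odd in $\xi$, so they have mean zero. Gaussian concentration makes them sub-Gaussian with these variance factors, up to constants. Dudley's chaining bound \cite{blm} on a ball of radius $r\le h$, followed by expectation over the design, gives
\[
\E\sup_{x'\in B(x,r)}|T_hZ_t(x')|^2\lesssim\frac1{nh^d}.
\]

Trimmed means commute with the addition of constants. The first part of Lemma \ref{lip} therefore gives
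\[
\sup_{x'\in B(x,r)}|T_h\hat f_t(x')-f^*(x)-T_hZ_t(x')|\lesssim h^{-d}\int_{B(x,Ch)}|\bar f_t(z)-f^*(x)|\,dz .
\]
Square, integrate and use \eqref{modulus}. The risk is at most a constant times
\[
h^{2s_1}+\E\|\bar f_t-f^*\|_{L^2(\Omega)}^2+\frac1{nh^d}.
\]
Proposition \ref{signal} and the choice of $h$ finish the proof.\qed

\section{Proof of Section 5}

\subsection{Queries Outside the Cube}
For a closed set $F$, let $\mathcal S(F)$ be the closed span of $\{\delta_y:y\in F\}$ in $H^{-m}(\T)$. Define
\[
V(F,\varphi)=\operatorname{dist}_*(\varphi,\mathcal S(F))^2=\sup\{(\varphi,v)^2:\|v\|\le1,\ v|_F=0\}.
\]
If $\nu$ is the projection of $\varphi$ onto $\mathcal S(\Omega)$, then $w[\varphi]=w[\nu]$.

\begin{lemma}\label{outside}
Let $\eta\le h\le1$. Suppose $V(\Omega,\varphi)\le a^2h$ and $\|\varphi\|_{H^{1-m}}^2\le a^2/h$. Then
\[
\E\|\nu-w[\varphi]\|_*^2\lesssim a^2\eta,\qquad \E|w[\varphi]|^2\lesssim a^2 .
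\]
\end{lemma}
\begin{proof}
For $u\in[-1,1]^d$, let $\tau_u(x)=x+\eta\chi(x)(2\cdot\mathbf 1-4x+u)$, with $\chi$ from the proof of Lemma \ref{ext}. This map sends $\Omega$ into itself, so $\nu_u=(\tau_u)_*\nu$ belongs to $\mathcal S(\Omega)$. Write $V=V(\Omega,\varphi)$. By Pythagoras and Lemma \ref{ext}(ii),
\[
\|\nu-\nu_u\|_*^2=\|\varphi-\nu_u\|_*^2-V
\le\big(C\eta\|\varphi\|_{H^{1-m}}+(1+C\eta)\sqrt V\big)^2-V\lesssim a^2\eta .
\]
The distribution $\nu_u$ is the translate of $\nu_0$ by $\eta u$. Hence $\Phi=\int\psi(u)\nu_u\,du$ is a smooth function supported in $\Omega$, and $\|\nu-\Phi\|_*^2\lesssim a^2\eta$.

For $\zeta\ne0$ we have
\[
|\hat\psi(\eta\zeta)|^2\lesssim(\eta|\zeta|)^{-2m}\min(1,\eta|\zeta|)^2
\lesssim(\eta|\zeta|)^{-2m}\int_{[-1,1]^d}|e^{i\eta u\cdot\zeta}-1|^2du .
\]
Parseval's identity, with the zero frequency treated separately, gives
\[
\|\Phi\|_2^2\lesssim\|\nu_0\|_*^2+\eta^{-2m}\sup_u\|\nu_u-\nu_0\|_*^2\lesssim a^2\eta^{-d}.
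\]
Now apply Lemma \ref{weights}, with $\mathcal B\lesssim a^2\eta$.
\end{proof}

We next transfer the Gaussian average to the torus. Let $0\le\chi'\le1$ be smooth, supported in $(-1,1)^d$, and equal to one near $0$. Put $g_x=(\chi'\gamma_h)(\cdot-x)$.

For $x\in\Omega$, the tail $\gamma_h(\cdot-x)-g_x$ has all its Schwartz seminorms $O(e^{-c/h^2})$. The kernel $K$ is locally pseudodifferential. For bounded $y$ and large $z$, the derivatives of $K(y,z)$ in $y$ grow at most linearly in $|z|$. Thus the image of the tail under $K$ is smooth near $\Omega$, with all derivatives $O(e^{-c/h^2})$. Multiply this image by a fixed cutoff equal to one on $\Omega$, apply $\tilde K^{-1}$, and call the result $e_x$. Then $K\gamma_h(\cdot-x)=\tilde K(g_x+e_x)$ on $\Omega$, and so
\begin{equation}\label{rep}
G_h\hat f_\infty(x)=\sum_jw_j[g_x+e_x]\,Y_j .
\end{equation}
Lemma \ref{outside}, used with $1$ in place of $h$, gives for $|\beta|\le d$
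\begin{equation}\label{tail}
\E|w[\partial_x^\beta e_x]|^2\lesssim e^{-c/h^2}.
\end{equation}

We also record a bound for functions of Gaussian size. Suppose $\operatorname{dist}(x,\Omega)\le h$ and $|\varphi(z)|\le ah^{-d}e^{-c|z-x|^2/h^2}$. Then
\begin{equation}\label{size}
V(\Omega,\varphi)\lesssim a^2h,\qquad\|\varphi\|_{H^{1-m}}^2\lesssim a^2/h .
\end{equation}
The first bound follows from \eqref{holder}. For the second, use $\|\varphi\|_1\lesssim a$ at frequencies below $1/h$, and $\|\varphi\|_2^2\lesssim a^2h^{-d}$ at the others.

\subsection{Upper Bound}
Split $h^{|\beta|}\partial_x^\beta g_x$ into its restrictions to $\Omega$ and to $\Omega^c$. Theorem \ref{white} applies to the first part. The second satisfies \eqref{size} with $a\lesssim\exp(-c\operatorname{dist}(x,\Omega^c)^2/h^2)$. By Lemma \ref{outside}, \eqref{rep} and \eqref{tail},
\[
h^{2|\beta|}\,\E|\partial^\beta G_hZ_\infty(x)|^2\lesssim\frac1{nh^d}+\exp\big(-c\operatorname{dist}(x,\Omega^c)^2/h^2\big).
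\]
By \eqref{sup}, the noise contributes $O(h+1/(nh^d))$ to the risk.

Since $s\ge m$, the noiseless interpolant $\bar f_\infty$ has bounded norm in the RKHS of $K$ on $\R^d$. For $x\in\Omega$ and $z\in\R^d$, it follows that
\[
|\bar f_\infty(z)-\bar f_\infty(x)|^2\lesssim K(x,x)+K(z,z)-2K(x,z)\lesssim|z-x|+|z-x|^2 .
\]
Thus $|G_h\bar f_\infty(x')-\bar f_\infty(x)|^2\lesssim h$ whenever $|x'-x|\le h$. Proposition \ref{signal} bounds the remaining error by $O(\eta)$. This proves Theorem \ref{gauss}(b).\qed

\subsection{Lower Bound}
Put $\mathcal V(x)=\E|w[g_x]|^2$. Taking the variance in \eqref{rep} conditionally on the design, and using \eqref{tail}, we get
\begin{equation}\label{reduce}
R_A(G_h\hat f_\infty,f^*)\ge c\int_\Omega\sup_{B(x,r)}\mathcal V\,dx-Ce^{-c/h^2}.
\end{equation}
The mean measure $\E w[g_x]$ has density $\Phi_x(y)=nf_X(y)\,\E[w_1[g_x]\mid X_1=y]$ on $\Omega$. Jensen's inequality gives
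\begin{equation}\label{jensen}
\|\Phi_x\|_2^2\lesssim n\mathcal V(x).
\end{equation}

\textbf{Step 1: A bound at every point.} Let $b=N(h+\eta)$, with $N$ a large constant. Take a smooth bump $0\le v\le1$ that equals one within distance $b$ of $x$ and vanishes beyond distance $2b$. We can arrange $\|v\|^2\lesssim1/b$. For $h_0$ small, $(g_x,v)\ge3/4$.

Comparing $g_x$ with a point mass at the design point nearest to $x$ gives $\E\|g_x-w[g_x]\|_*^2\lesssim h+\eta$. Hence $(\Phi_x,v)\ge3/4-CN^{-1/2}\ge1/2$, and so $\|\Phi_x\|_2^2\gtrsim b^{-d}$. By \eqref{jensen},
\begin{equation}\label{bulk}
\mathcal V(x)\gtrsim\frac1{1+nh^d}\qquad(x\in\Omega).
\end{equation}
If $h/\eta$ is bounded, \eqref{reduce} and \eqref{bulk} already prove (a). We may therefore assume that $h/\eta$ exceeds a large constant.

\textbf{Step 2: Removing a thin slab.} For $0<b\le h$, let $\Omega_b=[0,1-b]\times[0,1]^{d-1}$ and
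\[
\Delta_b(x)=V(\Omega_b,g_x)-V(\Omega,g_x).
\]
Let $\nu_x$ be the projection of $g_x$ onto $\mathcal S(\Omega)$. By Pythagoras, $\Delta_b(x)=V(\Omega_b,\nu_x)$. Lemma \ref{outside}, \eqref{size} and Jensen's inequality give $\|\nu_x-\Phi_x\|_*^2\lesssim\eta$.

If $v$ vanishes on $\Omega_b$, then $\|v\|_{L^2(\Omega)}^2\lesssim b^{d+1}\|v\|^2$. To see this, cover the slab, with bounded overlap, by cubes of side $2b$ that each have one half in $\Omega_b$. Then use \eqref{bh} and the fact that a polynomial of bounded degree is controlled by its values on half of a cube. Consequently $V(\Omega_b,\Phi_x)\lesssim b^{d+1}\|\Phi_x\|_2^2$, and \eqref{jensen} gives
\begin{equation}\label{slabup}
\Delta_b(x)\lesssim\eta+nb^{d+1}\mathcal V(x).
\end{equation}

\textbf{Step 3: Translation and telescoping.} Let $\mathbf e_1$ be the first coordinate vector, and put $F(x)=V(\Omega,g_x)$. Since $\Omega_b\subset\Omega-b\mathbf e_1$, Lemma \ref{ext}(ii) gives
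\begin{equation}\label{shift}
\Delta_b(x)\ge(1-Cb)F(x+b\mathbf e_1)-F(x).
\end{equation}
The part of $g_x$ inside $\Omega$ does not affect $F$. Thus, for $x$ within distance $h$ of $\Omega$, \eqref{size} gives
\[
F(x)\lesssim h\exp\big(-c\operatorname{dist}(x,\Omega^c)^2/h^2\big).
\]
If in addition $x_1\ge1$, then $F(x)\gtrsim h$. Indeed, a bump of height one and radius $h$ centered at $x+2h\mathbf e_1$ vanishes on $\Omega$. Its squared norm is $O(1/h)$, and its integral against $g_x$ is bounded below.

Let $\mathcal L=[1-Nh,1]\times[1/4,3/4]^{d-1}$. When we integrate \eqref{shift} over $\mathcal L$, the terms cancel except on the two end slabs of width $b$. This gives
\[
\int_{\mathcal L}\Delta_b\ge bh\big(c-Ce^{-c(N-1)^2}-CNh\big)\ge c'bh,
\]
if we first choose $N$ large and then $h_0$ small. Combining this with \eqref{slabup},
\[
c'bh\le CNh\eta+Cnb^{d+1}\int_{\mathcal L}\mathcal V .
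\]
Choose $b$ to be a sufficiently large constant multiple of $\eta$. The first term on the right is then absorbed, and $nb^d$ is constant. We conclude that
\begin{equation}\label{layer}
\int_{\mathcal L}\mathcal V\gtrsim h .
\end{equation}

\textbf{Step 4: The attack.} If $r\le Nh$, then \eqref{layer} bounds the integral in \eqref{reduce} below by $c(r+h)$. If $r>Nh$, every point $(x_1,y)$ with $x_1\ge1-r$ can be moved to any point of $[1-Nh,1]\times\{y\}$. A supremum is at least an average, so
\[
\int_\Omega\sup_{B(x,r)}\mathcal V\,dx\ge\frac r{Nh}\int_{\mathcal L}\mathcal V\gtrsim r .
\]
Together with \eqref{bulk}, this bounds the integral below by $c\big(r+h+(1+nh^d)^{-1}\big)$ in both cases. For $h_0$ small, the exponential term in \eqref{reduce} is negligible compared with $h$. This proves Theorem \ref{gauss}(a).

The last assertion of the theorem follows from (a), and from (b) with $h=\max(r,n^{-1/(d+1)})$.\qed

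\end{document}
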